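\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tG}{\widetilde{G}}

\title{Posted Prices for a Risk Averse Seller: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller with $k$ identical units faces unit-demand buyers with independent values. He maximizes the expectation of a non-decreasing concave utility $U$ of his revenue, where $U(0)=0$. Bhalgat, Chakraborty and Khanna showed that, when prices come from a known set of polynomial size, one can efficiently compute a deterministic sequential posted pricing mechanism that earns a $(1-1/e-\eps)$ fraction of the expected utility of the best dominant strategy mechanism.

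We give a short, self-contained proof of this theorem. The algorithm is a single loop: imagine that each buyer shows up with probability $t$, raise $t$ to $1$ in small steps, and at each step make the best change to one price. Its analysis combines three elementary inequalities. It needs no correlation gap bound, linear program, fractional solution or concentration inequality. Given an oracle for $U$, the algorithm is deterministic, and its running time is polynomial in $1/\eps$ as well as in the input length. The loop is a discrete-time counterpart of a recent swap process of Ganz Rozenman, Kulik, Schwartz and Singh.
\end{abstract}

\section{Introduction}\label{sec:intro}

A risk neutral seller can account for each buyer separately, because expected revenue is a sum over buyers. Both Myerson's optimal auction \cite{M81} and its approximation by posted prices \cite{CHMS10,Y11} rely on this. A risk averse seller applies a concave utility function to his total revenue, so the worth of one payment depends on all the others. We consider such a seller in a $k$-unit auction. The goal is to compute a sequential posted pricing mechanism (SPM) that competes with the best dominant strategy incentive compatible (DSIC) mechanism.

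\paragraph{DSIC Mechanisms and Concave Utility:}
Sundararajan and Yan \cite{SY10} obtained constant approximations for regular distributions with mechanisms that do not depend on the utility function. For a known utility function, and with no regularity assumption, Bhalgat, Chakraborty and Khanna \cite[Theorem~1]{BCK11} obtained the ratio $1-1/e-\eps$. Their proof extends the correlation gap bound of Agrawal et al.\ \cite{ADSY12} by splitting and merging random variables. It then separates prices into three ranges, applies concentration bounds, solves a linear program for each of $2^{\mathrm{poly}(1/\eps)}$ guesses, and samples from the best solution.

We reprove that theorem in the same model, with independent values and a known finite set of prices. Table~\ref{tab:compare} compares the two arguments. The results of \cite{BCK11} on Bayesian incentive compatibility and on multiple distinct items are not treated here.

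\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|}
\hline
 & \cite{BCK11} & Theorem~\ref{thm:main}\\
\hline
Ratio to the optimal DSIC mechanism & $1-1/e-\eps$ & $1-1/e-\eps$\\
Output & deterministic SPM & deterministic SPM\\
Algorithm & randomized & deterministic\\
Dependence of running time on $\eps$ & $2^{\mathrm{poly}(1/\eps)}$ & $\mathrm{poly}(1/\eps)$\\
Outside tools & correlation gap, LP, tail bounds & none\\
\hline
\end{tabular}
\caption{Two proofs for $k$-unit auctions with a known finite price set.}
\label{tab:compare}
\end{table}

\paragraph{Submodular Maximization:}
Choosing one price per buyer is a submodular maximization problem over a partition matroid. Used as a black box, a $(1-1/e)$-approximation for that problem competes only with the best SPM, so the factor $1-1/e$ is paid twice. One can avoid this by reopening the analysis of the continuous greedy algorithm \cite{CCPV11}, as Asadpour and Nazerzadeh \cite{AN16} did to compete with adaptive policies. That route builds a fractional solution from sampled gradients and then rounds it.

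The work closest to our method is that of Ganz Rozenman, Kulik, Schwartz and Singh \cite{GKSS26}, which removes the rounding. They keep a single base of the matroid. At the random times $t$ of a Poisson process they make one swap, guided by the base thinned with probability $t$. Their guarantee holds in expectation and is relative to the best base. We take from them the idea of making swaps in a thinned solution while $t$ grows. Related ideas appear in the annealing algorithm of Oveis Gharan and Vondr\'ak \cite{OV11} and the local search of Filmus and Ward \cite{FW14}. Our contribution is a deterministic one-step inequality that replaces the continuous-time analysis and holds directly against the optimal DSIC mechanism.

\subsection{Overview of Techniques}

The simplest plan is to change one price at a time for as long as this helps. That plan can stall at about half of the optimum.

\smallskip\noindent
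{\em Example.} Take one unit, linear utility, and two buyers whose values and prices lie in $\{1,1/\eta\}$ for a small $\eta>0$. The high value has probability $\eta$ for the first buyer and $\eta^2$ for the second. The prices $(1,1/\eta)$ earn $1+\eta-\eta^2$, and no single change improves them. The prices $(1/\eta,1)$ earn $2-\eta$.

\smallskip
We therefore start in a thin market, where each buyer is present with a small probability $t$, and raise $t$ in steps of size $h$. At any moment, let $W$ be the total marginal value of the current prices. Let $W^*$ be the same total with each buyer's best price in place of his current one. Raising $t$ gains at least $hW$, and the best single price change gains at least $h(W^*-W)$. Together they gain $hW^*$. But $W^*$ is at least the distance to the optimum, because a DSIC mechanism sets each buyer's price without seeing his value. Each step thus divides this distance by at least $1+h$, and about $1/h$ steps divide it by about $e$.

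\paragraph{Organization:}
Section~\ref{sec:prelim} describes the model. Section~\ref{sec:main} states and proves the theorem. Two routine lemmas are proved in Appendix~\ref{sec:omitted}.

\section{Preliminaries}\label{sec:prelim}

\noindent
{\bf Auctions and Utility:} There are $k\ge1$ identical units and $n$ buyers, each of whom wants one unit. Their values $v_1,\dots,v_n\ge0$ are independent, and we write $q_i(a)=\Pr[v_i\ge a]$. The seller's utility $U:[0,\infty)\to[0,\infty)$ is non-decreasing and concave, with $U(0)=0$.

\smallskip\noindent
{\bf Mechanisms:} As in \cite{BCK11}, DSIC mechanisms are taken in their standard threshold form \cite{M81}, with prices from a known finite set $\cP$. Buyer $i$ faces a price $P_i\in\cP\cup\{\infty\}$ determined by the other buyers' values and the mechanism's coins. He wins if $v_i>P_i$ and loses if $v_i<P_i$, with ties broken arbitrarily. Winners pay their prices, losers pay nothing, and at most $k$ buyers win. Let $\OPT$ be the supremum of $\E[U(\text{revenue})]$ over these mechanisms.

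The SPM with prices $p\in\cP^n$ approaches the buyers in decreasing order of $p_i$. While units remain, it sells to buyer $i$ at price $p_i$ if $v_i\ge p_i$.\footnote{If buyers always decline at equality, as in \cite{BCK11}, read $>$ for $\ge$ in every acceptance condition, including the definition of $q_i$. The proof of Theorem~\ref{thm:main} is unchanged.} It is itself a DSIC mechanism.

\smallskip\noindent
{\bf Input:} The input lists the non-negative prices $a\in\cP$ and the probabilities $q_i(a)$ as rational numbers. An oracle evaluates $U$. A remark in Section~\ref{sec:algorithm} explains how to choose $\cP$ when it is not given.

\smallskip\noindent
{\bf Marginal Utility:} For $x\in[0,\infty)^n$, let $f(x)$ be the utility of the sum of the $k$ largest entries of $x$, padding with zeros when needed. This function, also used in \cite{BCK11}, is non-decreasing. The marginal utility of a payment $a$ from buyer $i$ is
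\[
\Delta_i(a,x)=f(a,x_{-i})-f(0,x_{-i})\ \ge\ 0,
\]
which does not depend on $x_i$. We need two standard consequences of diminishing returns (compare \cite{NWF78}). Their proof is in the appendix.

\begin{lemma}\label{lem:marginal}
Let $x,r\in[0,\infty)^n$, and let $y$ be obtained from $x$ by setting the coordinates in a set $D$ to zero. Then
\[
\text{\rm(a)}\ \ f(r)\le f(x)+\sum_{i=1}^n\Delta_i(r_i,x),
\qquad\qquad
\text{\rm(b)}\ \ f(x)\ge f(y)+\sum_{i\in D}\Delta_i(x_i,x).
\]
\end{lemma}

\section{Risk Averse Seller: Posted Prices for Multi-Unit Auctions}\label{sec:main}

We now prove the theorem of \cite{BCK11}, in the following slightly stronger form.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:prelim}, for every $\eps\in(0,1)$, a deterministic algorithm computes prices $p\in\cP^n$ whose SPM has expected utility at least $(1-1/e-\eps)\OPT$. Its running time is polynomial in the input length and $1/\eps$.
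\end{theorem}

Section~\ref{sec:step} states the one-step inequality, Section~\ref{sec:algorithm} iterates it, and Section~\ref{sec:proof} proves it.

\subsection{One Step in a Thinned Market}\label{sec:step}

Take independent uniform variables $u_1,\dots,u_n\in[0,1]$, independent also of the values and of any mechanism's coins. For $t\in[0,1]$ and $p\in\cP^n$, define
\[
G_t(p)=\E[f(X)],\qquad\text{where}\quad
X_i=\begin{cases}p_i&\text{if }u_i\le t\,q_i(p_i),\\ 0&\text{otherwise.}\end{cases}
\]
The SPM with prices $p$ collects the $k$ largest acceptable prices, so its expected utility is $G_1(p)$. Since $f$ is non-decreasing,
\[
0\le G_t(p)\le G_1(p)\le\OPT .
\]
A {\em neighbor} of $p$ is a vector in $\cP^n$ that differs from $p$ in at most one coordinate.

\begin{lemma}\label{lem:step}
Let $t\le1$, $0<h\le t/n$ and $p\in\cP^n$. If $p^*$ maximizes $G_t$ among the neighbors of $p$, then
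\[
\OPT-G_t(p^*)\ \le\ \frac{\OPT-G_{t-h}(p)}{1+h}.
\]
\end{lemma}

\subsection{The Algorithm}\label{sec:algorithm}

To compare neighbors we must evaluate $G_t$. A knapsack-style dynamic program, given in the appendix, does this accurately enough.

\begin{lemma}\label{lem:evaluate}
Given $p\in\cP^n$ and rationals $t\in[0,1]$ and $\delta\in(0,1)$, one can deterministically compute a number $\tG_t(p)$ with $(1-\delta)G_t(p)\le\tG_t(p)\le G_t(p)$, in time polynomial in the input length and $1/\delta$.
\end{lemma}

\noindent
{\bf Algorithm:} Set $N=\lceil 2n/\eps\rceil$ and $\delta=\eps/(2N)$, and start from any $p\in\cP^n$. For $j=n,n+1,\dots,N$, replace $p$ by a neighbor that maximizes $\tG_{j/N}$. Output $p$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm uses Lemma~\ref{lem:evaluate} at most $Nn|\cP|$ times, which gives the running time.

Let $p^j$ be the vector after step $j$, let $p^{n-1}$ be the initial vector, and put $d_j=\OPT-G_{j/N}(p^j)$. At step $j$, Lemma~\ref{lem:step} applies to $p^{j-1}$ with $t=j/N$ and $h=1/N$, because $j\ge n$. The chosen neighbor is almost as good as the best neighbor $p^*$:
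\[
G_t(p^j)\ge\tG_t(p^j)\ge\tG_t(p^*)\ge G_t(p^*)-\delta\,\OPT .
\]
Hence $d_j\le\frac{N}{N+1}\,d_{j-1}+\delta\,\OPT$. We have $d_{n-1}\le\OPT$, and there are $N+1-n\le N$ steps, so
\[
d_N\ \le\ \left[\Big(1-\frac1{N+1}\Big)^{N+1-n}+N\delta\right]\OPT
\ \le\ \Big(e^{-1+\eps/2}+\frac\eps2\Big)\OPT
\ \le\ \Big(\frac1e+\eps\Big)\OPT .
\]
The output has expected utility $G_1(p^N)=\OPT-d_N$.
\end{proof}

\noindent
{\em Remark (choosing the price set).} If the distributions have explicit finite supports, let $\cP$ be their union. This loses nothing against mechanisms with arbitrary prices. Indeed, rounding each price up to $\cP\cup\{\infty\}$ and keeping the same winners can only increase revenue.

If the values are only known to lie in $[1,H]$, let $\cP$ consist of the powers of $1+\eps$ in that range. Given a DSIC mechanism with arbitrary prices, raise prices below $1$ to $1$, replace prices above $H$ by $\infty$, and round the rest down to $\cP$, keeping the same winners. Revenue, and hence utility, falls by a factor of at most $1+\eps$. The resulting rule need not be truthful. However, the proof below uses only that $P_i$ is independent of $v_i$, that winners have $v_i\ge P_i$ and pay $P_i$, that losers pay nothing, and that at most $k$ buyers win. So Theorem~\ref{thm:main} also holds when $\OPT$ ranges over all such rules. This gives the ratio $1-1/e-2\eps$ against arbitrary prices.

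\subsection{Proof of Lemma~\ref{lem:step}}\label{sec:proof}

Let $X$ be the random vector that defines $G_t(p)$, and put
\[
w_i(a)=q_i(a)\,\E[\Delta_i(a,X)],\qquad
W=\sum_i w_i(p_i),\qquad
W^*=\sum_i\max_{a\in\cP}w_i(a).
\]

\noindent
{\bf Raising $t$:} Let $D$ be the set of buyers with $(t-h)q_i(p_i)<u_i\le t\,q_i(p_i)$. Setting these coordinates of $X$ to zero gives the vector that defines $G_{t-h}(p)$. The event $i\in D$ has probability $h\,q_i(p_i)$, implies $X_i=p_i$, and is independent of $X_{-i}$. Taking expectations in Lemma~\ref{lem:marginal}(b) gives
\begin{equation}\label{eq:raise}
G_t(p)\ \ge\ G_{t-h}(p)+hW .
\end{equation}

\noindent
{\bf Changing one price:} For every $a\in\cP$ we have $G_t(a,p_{-i})=\E[f(0,X_{-i})]+t\,w_i(a)$. So the best change to buyer $i$'s price gains $t\,(\max_a w_i(a)-w_i(p_i))$. The largest of these $n$ gains is at least their average, $\frac tn(W^*-W)$. Since $W^*\ge W$ and $t/n\ge h$,
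\begin{equation}\label{eq:change}
G_t(p^*)\ \ge\ G_t(p)+h(W^*-W).
\end{equation}

\noindent
{\bf Bounding the optimum:} Consider any DSIC mechanism, with prices $P_i$ and payment vector $R$. At most $k$ payments are non-zero, so the seller's utility is $f(R)$. The variables $v_i$, $P_i$ and $X$ are mutually independent. Given $P_i=a\in\cP$, buyer $i$ pays $a$ with probability at most $q_i(a)$ and otherwise pays nothing. The conditional expectation of $\Delta_i(R_i,X)$ is therefore at most $w_i(a)$. Given $P_i=\infty$, it is zero. Taking expectations in Lemma~\ref{lem:marginal}(a) with $r=R$ and $x=X$, and then the supremum over mechanisms, gives
\begin{equation}\label{eq:opt}
\OPT\ \le\ G_t(p)+W^*\ \le\ G_t(p^*)+W^* .
\end{equation}
(This is the usual bound on a correlated distribution by marginal values; compare \cite{CCPV07}.)

\smallskip
Adding \eqref{eq:raise} and \eqref{eq:change}, and then using \eqref{eq:opt}, we obtain
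\[
G_t(p^*)-G_{t-h}(p)\ \ge\ hW^*\ \ge\ h\big(\OPT-G_t(p^*)\big),
\]
which rearranges to the lemma. \qed

\appendix
\section{Deferred Proofs}\label{sec:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:marginal}]
Let $s$ be the sum of the $k$ largest entries of $x_{-i}$ and let $\tau$ be the $k$th largest, again padding with zeros. Then
\[
\Delta_i(a,x)=U\big(s+\max\{a-\tau,0\}\big)-U(s).
\]
Both $s$ and $\tau$ are non-decreasing in $x$. Since $U$ is concave and non-decreasing, $\Delta_i(a,x)$ is non-increasing in $x$.

For (a), move from $x$ to the coordinatewise maximum $x\vee r$, one coordinate at a time. If coordinate $i$ changes when the current vector is $z\ge x$, then $f$ grows by at most $\Delta_i(r_i,z)\le\Delta_i(r_i,x)$. Sum these bounds and use $f(r)\le f(x\vee r)$.

For (b), move from $y$ to $x$ in the same way. Restoring coordinate $i\in D$ when the current vector is $z\le x$ increases $f$ by $\Delta_i(x_i,z)\ge\Delta_i(x_i,x)$.
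\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:evaluate}]
We shorten the running total, in the spirit of approximation schemes for knapsack \cite{IK75}. Change the unit of money so that all prices are integers, and let $b=\lceil\log_2(2n/\delta)\rceil$. Scan the buyers in decreasing order of $p_i$, keeping a count $c$ and a total $s$, both initially zero. At buyer $i$, if $c<k$, then with probability $t\,q_i(p_i)$ do the following: add $1$ to $c$, add $p_i$ to $s$, and set all but the $b$ leading binary digits of $s$ to zero. Let $\widetilde S$ be the final total.

Without truncation, the final total $S$ would satisfy $\E[U(S)]=G_t(p)$. There are at most $n$ truncations, and each loses a fraction at most $2^{1-b}\le\delta/n$ of the total. Thus $(1-\delta)S\le\widetilde S\le S$. Concavity and $U(0)=0$ give $U((1-\delta)S)\ge(1-\delta)U(S)$, so $\tG_t(p)=\E[U(\widetilde S)]$ has the required accuracy.

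If $n\max\cP$ has $L$ binary digits, the pair $(c,s)$ takes at most $(n+1)2^bL=O(n^2L/\delta)$ values. We tabulate its exact distribution one buyer at a time, and compute $\tG_t(p)$ from the last table. The product of the denominators of the numbers $t\,q_i(p_i)$ is a common denominator for all table entries, so they have polynomial length.
\end{proof}

\end{document}
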